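# Collision rates at the fusion values of sum-of-norms clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clusters of sum-of-norms clustering merge at finitely many values of the parameter $\lambda$, called fusion values. Jiang and Vavasis gave a test that certifies the clusters, with a guarantee that excludes these values. We ask how fast each pair of centroids comes together at a fusion value $\lambda^*$, and we answer for all data and all multiplicative weights. Every fusion contains a hierarchy of its own, which assigns an integer $k$ to each merging pair. The pair meets with order of contact exactly $k$, and the clusterpath is analytic up to the fusion. On the central path at $\lambda^*$, the same pair is at distance of order $\mu^{1-2^{-k}}$. Both rates are cases of one estimate that is uniform in $(\lambda,\mu)$.

It follows that the duality gap needed by the test has order $(\lambda^*-\lambda)^{2D}$ below $\lambda^*$ and $(\lambda-\lambda^*)^4$ above it, where $D$ is the depth of the hierarchy. Every hierarchy occurs for integer points in the plane with unit weights.

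**Keywords:** sum-of-norms clustering, fusion value, clusterpath, central path, strict complementarity, order of contact

## 1 Introduction

Sum-of-norms clustering partitions points $a_1,\dots,a_n\in\mathbb R^d$ by solving a convex problem. With multiplicative weights $r_i>0$, the problem is

$$\min_{x_1,\dots,x_n\in\mathbb R^d} f_\lambda(x)=\frac12\sum_i r_i\|x_i-a_i\|^2+\lambda\sum_{i<j}r_ir_j\|x_i-x_j\|. \tag{1}$$

Two indices share a cluster when their centroids agree in the optimizer $x^*(\lambda)$. The curve $\lambda\mapsto x^*(\lambda)$ is the *clusterpath*. A number $\lambda^*>0$ at which clusters merge is a *fusion value*.

Jiang and Vavasis [8] certify the clusters from an approximate primal-dual solution. They prove that their test eventually succeeds if $\lambda$ is not a fusion value. The accuracy it needs depends on the smallest distance between distinct centroids and on the smallest dual slack within a cluster. These quantities degenerate near a fusion value, at rates that [8] leaves undetermined.

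This paper finds those rates. Pairs that merge at the same moment need not merge at the same rate. For instance, the points $(-1,0),(1,0),(0,3)$ with unit weights all fuse at $\lambda^*=1$, but

$$\|x_1^*-x_3^*\|\sim 3(1-\lambda),\qquad \|x_1^*-x_2^*\|\sim 6(1-\lambda)^2\qquad(\lambda\uparrow1).$$

We attach a forest of depth $D\le n-1$ to each fusion value, and an order $k\in\{1,\dots,D\}$ to each merging pair. Let $\Delta=\lambda^*-\lambda$, of either sign, and let $\mu$ be the central path parameter. Our main theorem says that a pair of order $k$ is at distance comparable to $e_k$, where

$$e_0=1,\qquad e_k^2=e_{k-1}(\Delta e_k+\mu),\qquad e_k>0. \tag{2}$$

Three special cases are as follows.

| Regime | Order of $e_k$ |
|---|---|
| $\mu=0$, $\Delta>0$ | $\Delta^k$ |
| $\mu>0$, $\Delta=0$ | $\mu^{1-2^{-k}}$ |
| $0<\mu\le\Delta^2$, $\Delta<0$ | $\mu\lvert\Delta\rvert^{-2^{1-k}}$ |

Section 2 reviews earlier work, and Section 3 recalls the central path and the test. The forest is constructed in Section 4. Section 5 proves the main theorem, and Section 6 proves that the clusterpath is analytic up to each fusion. Section 7 determines the gap at which the test succeeds and gives a bound that is uniform in the data. Section 8 realizes every tree in the plane.

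## 2 Related work

Hocking et al. [7] conjectured that clusters never split under unit weights. Chiquet, Gutierrez and Rigaill [4] proved this for multiplicative weights. Their characterization of clusters was developed by Jiang, Vavasis and Zhai [9] and by Dunlap and Mourrat [5], from whom we take the word *cohesive*. The clusterpath is continuous [3], and in dimension one it is piecewise linear [7]. We know of no earlier determination of its orders of contact in higher dimension.

The guarantee in [8] passes through a semidefinite reformulation. It uses the $O(\mu)$ convergence proved by Luo, Sturm and Zhang [10] under strict complementarity. Without that hypothesis, Sturm [13] gives error bounds with exponent $2^{-s}$, where $s$ is the singularity degree. Sremac, Woerdeman and Wolkowicz [12] prove partial converses for a family of paths. Basu and Mohammad-Nezhad [1] show that a semidefinite central path is analytic in some root of $\mu$, and [11] extends this to weighted paths. These results concern one fixed program. Our bounds are two-sided for every pair, and they remain uniform while the program passes through its degeneracy.

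Two ideas are borrowed. The forest is built in the manner of the facial reduction of Borwein and Wolkowicz [2]. The nested coordinates of Section 6 are of the kind used for colliding points by Fulton and MacPherson [6].

## 3 Cohesion, centered solutions and the test

### 3.1 Cohesive sets

A *configuration* on $S\subseteq[n]$ is a family $v=(v_i)_{i\in S}$ in $\mathbb R^d$. For configurations we write $v_{ij}=v_i-v_j$ and $\langle v,w\rangle=\sum_{i\in S}r_iv_i^Tw_i$, with norm $\|v\|_S$. A $d\times d$ matrix acts on a configuration pointwise.

Let $r(S)=\sum_{i\in S}r_i$, and let $\bar v_S$ be the weighted mean. Call $v$ *centered* if $\bar v_S=0$. The symbol $\sum_S$ denotes a sum over pairs $i<j$ in $S$. Put

$$N_S(v)=\sum\nolimits_S r_ir_j\|v_{ij}\|,\qquad L_S(v)=\langle a-\bar a_S,v\rangle .$$

The set $S$ is *$\lambda$-cohesive* if $L_S\le\lambda N_S$. Computing $\partial N_S(0)$ shows that this holds exactly when there are vectors $q_{ij}=-q_{ji}$ of norm at most $\lambda$ with

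$$a_i-\bar a_S=\sum_{j\in S}r_jq_{ij}\qquad(i\in S). \tag{3}$$

**Theorem 3.1** ([4]; see also [5, 9]). *Every cluster at $\lambda$ is $\lambda$-cohesive, and every $\lambda$-cohesive set is contained in a cluster at $\lambda$.*

### 3.2 Centered solutions

The cone program of [8] minimizes $\sum r_is_i+\lambda\sum_{i<j} r_ir_jt_{ij}$ subject to $t_{ij}\ge\|x_{ij}\|$ and $s_i\ge\|(x_i-a_i,s_i-1)\|$. Its dual variables are vectors $\delta_{ij}=-\delta_{ji}$ of norm at most $\lambda$, vectors $\beta_i=-\sum_jr_j\delta_{ij}$, and scalars $\gamma_i$. For $\mu>0$, the $\mu$-centered solution satisfies

$$\lambda t_{ij}+x_{ij}^T\delta_{ij}=\mu,\qquad t_{ij}\delta_{ij}+\lambda x_{ij}=0,$$

$$s_i\beta_i+(1-\gamma_i)(x_i-a_i)=0,\qquad s_i\gamma_i+(1-\gamma_i)(s_i-1)=0,$$

and one further equation that fixes $s_i$. Its duality gap is

$$G=\mu\Big(\sum_ir_i+\sum_{i<j}r_ir_j\Big).$$

In [8], our $\mu$ and $G$ are written $\mu'$ and $\mu$.

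The second line gives $\beta_i=a_i-x_i$. With $g_{ij}=-\delta_{ij}/\lambda$ and $\tau=\mu/\lambda$, we obtain

$$a_i=x_i+\lambda\sum_jr_jg_{ij},\qquad g_{ij}=g_\tau(x_{ij}),\qquad t_{ij}=t(x_{ij}), \tag{4}$$

where

$$t(y)=\frac\tau2+\sqrt{\frac{\tau^2}4+\|y\|^2},\qquad g_\tau(y)=\frac y{t(y)}.$$

For $\mu=0$ we take $x=x^*(\lambda)$, with subgradients $g_{ij}$ of the norm at $x_{ij}$ that satisfy the first equation of (4).

Since $t^2-\|y\|^2=\tau t$, for $\mu>0$ we have

$$\max(\tau,\|x_{ij}\|)\le t_{ij}\le\tau+\|x_{ij}\|,\qquad \frac{\mu}{2t_{ij}}\le\lambda-\|\delta_{ij}\|\le\frac{\mu}{t_{ij}}. \tag{5}$$

For $\tau\ge0$ and $y\neq0$, differentiation gives

$$0\preceq\nabla g_\tau(y)=\frac1t\Big(I-\frac{yy^T}{t(t-\tau/2)}\Big)\preceq\frac{I}{\|y\|}. \tag{6}$$

We write $J(y)=\nabla g_0(y)$. Its kernel is the line spanned by $y$.

For $S\subseteq[n]$, let $\operatorname{diam}S=\max_{i,j\in S}\|x_{ij}\|$ and $\operatorname{sep}S=\min_{i\in S,\,l\notin S}\|x_{il}\|$, with $\operatorname{sep}[n]=\infty$. Define

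$$b^S_i=x_i+\lambda\sum_{l\notin S}r_lg_{il},\qquad E_S(v)=\lambda\sum\nolimits_Sr_ir_j\big(\|v_{ij}\|-g_{ij}^Tv_{ij}\big).$$

Every term of $E_S$ is nonnegative.

**Lemma 3.2.** *Let $\mu\ge0$, and let $w=x-\bar x_S$ on $S$.*

(a) *For centered $v$, $\ \lambda N_S(v)-L_S(v)+\langle b^S,v\rangle=E_S(v)$.*

(b) *$\langle b^S,w\rangle\ge\|w\|_S^2$, and $E_S(w)\le\frac\mu2\sum_Sr_ir_j\le G/2$.*

(c) *If $\operatorname{sep}S>0$, then $\|b^S_{ij}\|\le\|x_{ij}\|\big(1+\lambda r([n]\setminus S)/\operatorname{sep}S\big)$ for $i,j\in S$.*

(d) *The vectors $q^S_{ij}=\lambda g_{ij}+b^S_{ij}/r(S)$ solve (3).*

*Proof.* By (4), $a_i=b_i^S+\lambda\sum_{j\in S}r_jg_{ij}$ on $S$. Pairing with $v$ gives (a). Averaging shows that $a$ and $b^S$ have the same mean on $S$, which gives (d).

The map $g_\tau$ is monotone, as is the subdifferential of the norm. Hence $\sum_{i\in S}r_ig_{il}^Tw_i\ge0$ for each $l\notin S$. For $\mu>0$,

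$$\lambda(\|x_{ij}\|-g_{ij}^Tx_{ij})=\frac{\mu\|x_{ij}\|}{t_{ij}+\|x_{ij}\|}\le\frac\mu2,$$

and the left side vanishes for $\mu=0$. This proves (b).

Write $g_\tau(y)=\psi(\|y\|)y/\|y\|$. Then $0\le\psi\le1$, and $0\le\psi'(s)\le1/s$ by (6). For unit vectors $u,u'$ we have $\|\alpha u-\alpha'u'\|^2=(\alpha-\alpha')^2+\alpha\alpha'\|u-u'\|^2$. Comparing the two terms separately gives

$$\|g_\tau(y)-g_\tau(y')\|\le\frac{\|y-y'\|}{\min(\|y\|,\|y'\|)},$$

and (c) follows. ∎

### 3.3 Clustering test

At a centered solution with $\mu>0$, the residuals $\omega_i$ of [8] vanish. The test, with its ball rule for choosing candidates, then has three steps.

1. **Candidates.** Choose any unassigned $i$ and group it with all unassigned $j$ such that $\|x_{ij}\|\le G^{3/4}$. Repeat until every index is assigned.
2. **Subgradient condition.** Require $\|q^C_{ij}\|\le\lambda$ within each candidate $C$.
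3. **Separation condition.** Require $\|x-\bar x_U\|_U^2>2G$ for each union $U$ of two distinct candidates.

The test *succeeds* if both conditions hold. In that case the candidates are the true clusters [8, Section 5].

## 4 The fusion forest

Fix $\lambda^*>0$ and put $F_S=\lambda^*N_S-L_S$. If $S$ is $\lambda^*$-cohesive, then $F_S$ is sublinear and nonnegative. Hence

$$K_S=\{v\text{ centered}:F_S(v)=0\}$$

is a closed convex cone. Call $S$ *critical* if $K_S\ne\{0\}$. The *children* of a critical set are the classes of the relation "$v_i=v_j$ for all $v\in K_S$". There are at least two of them.

Let $V_S$ be the space of centered configurations on $S$ that are constant on each child. A *cross pair* is a pair of indices in different children. Let $K_S^\circ$ consist of those $v\in K_S$ with $v_{ij}\ne0$ for every cross pair.

**Lemma 4.1.** *Let $S$ be critical.*

(a) *The set $K_S^\circ$ is nonempty. There are unit vectors $u_{ij}$ such that $K_S$ consists of the $v\in V_S$ with $v_{ij}\in\mathbb R_+u_{ij}$ for all cross pairs. Its span consists of those with $v_{ij}\in\mathbb Ru_{ij}$.*

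(b) *Every child of $S$ is $\lambda^*$-cohesive.*

(c) *There is $\nu^S\in K_S^\circ$ with $N_S(v)=\langle\nu^S,v\rangle$ on $K_S$. For every symmetric $d\times d$ matrix $H$, there is a scalar $h$ with $\langle Hv,v'\rangle=h\langle v,v'\rangle$ on $\operatorname{span}K_S$.*

(d) *Let $B$ be a child and $v\in K_B$. If $v_i\in\mathbb Ru_{il}$ for all $i\in B$ and $l\in S\setminus B$, then $v=0$.*

The proof is in Appendix A. Part (b) allows us to iterate the construction.

**Definition 4.2.** The roots of the *fusion forest* are the clusters at $\lambda^*$, and they have level 1. A critical node has the children defined above, whose level is one greater than its own. The other nodes are *leaves*. The *depth* $D$ is the greatest level of a critical node.

The *order* $k(i,j)$ is $0$ if $i,j$ lie in different roots, and $\infty$ if they lie in one leaf. Otherwise it is the level of the node in which they form a cross pair.

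For a leaf $S$, compactness gives $F_S\ge cN_S$ for some $c>0$, so $S$ stays cohesive slightly below $\lambda^*$. A critical set is not cohesive at any smaller parameter. Thus $\lambda^*$ is a fusion value exactly when some root is critical. We assume this from now on, so $1\le D\le n-1$.

A set that is not $\lambda^*$-cohesive remains so for nearby parameters. Hence the roots are still the clusters slightly above $\lambda^*$.

We next describe how the other points act on a node $S$. Fix any $i\in S$. If $S$ has parent $A$ and $p\in V_A$ separates the children of $A$, put

$$H_S(p)=\lambda^*\sum_{l\in A\setminus S}r_lJ(p_{il}).$$

If $S$ is a root, take instead a configuration $p$ on $[n]$ whose level sets are the roots, and put

$$H_S(p)=I+\lambda^*\sum_{l\notin S}r_lJ(p_{il}).$$

For critical $S$, let $h_S(p)$ be the scalar that Lemma 4.1(c) assigns to $H_S(p)$. Then

$$h_S(p)>0\quad\text{if $S$ is a root or }p\in K_A^\circ. \tag{7}$$

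For a root this follows from $H_S\succeq I$. Otherwise it follows from Lemma 4.1(d), since $J(p_{il})$ is positive semidefinite with kernel $\mathbb Ru_{il}$.

## 5 Properties of the central path

Call $(\lambda,\mu)$ *admissible* if $\mu>0$, or if $\mu=0$ and $\Delta>0$. For such pairs, (2) determines $e_k$ uniquely. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants depending only on the data, the weights and $\lambda^*$.

**Theorem 5.1.** *For all admissible $(\lambda,\mu)$ in a neighborhood of $(\lambda^*,0)$,*

$$\|x_i-x_j\|\asymp e_k\quad\text{if }k(i,j)=k<\infty,\qquad\quad \|x_i-x_j\|=O(\mu)\quad\text{if }k(i,j)=\infty.$$

*If $\mu>0$, then $\lambda-\|\delta_{ij}\|\asymp\mu/e_k$ in the first case and $\lambda-\|\delta_{ij}\|\asymp1$ in the second.*

In particular, the leaves are the clusters just below $\lambda^*$.

Set $\rho_k=e_k/e_{k-1}$ and $\sigma_k=\mu/e_k$. Then (2) becomes

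$$\rho_k-\sigma_k=\Delta,\qquad\rho_k\sigma_k=\sigma_{k-1},\qquad\sigma_0=\mu. \tag{8}$$

It follows that $\max(\rho_k,\sigma_k)\le|\Delta|+\sqrt{\sigma_{k-1}}$. Thus every $\rho_k$ and $\sigma_k$ tends to zero with $(\Delta,\mu)$. We will use Lemma 3.2(a) in the form

$$F_S(v)+\langle b^S,v\rangle=\Delta N_S(v)+E_S(v). \tag{9}$$

### 5.1 Limiting shapes

**Lemma 5.2.** *Along any admissible sequence tending to $(\lambda^*,0)$, we have $x\to x^*(\lambda^*)$. Along a subsequence, for every critical node $S$ of level $k$, the configuration $(x-\bar x_S)/e_k$ on $S$ converges to some $p^S\in K_S^\circ$.*

*Proof.* By (4), the sequence $(x,g)$ is bounded. Any limit satisfies the first equation of (4) and $\|g_{ij}\|\le1$. By Lemma 3.2(b) it also satisfies $g_{ij}^Tx_{ij}=\|x_{ij}\|$. These are the optimality conditions at $\lambda^*$, which proves the first claim.

We now work down the forest, passing to subsequences as needed. Let $S$ be critical of level $k$, and assume the result for its proper ancestors. Put $z=(x-\bar x_S)/e_k$ on $S$. Let $H=H_S(x^*(\lambda^*))$ if $S$ is a root, and $H=H_S(p^A)$ if $S$ has parent $A$. Let $h>0$ be the scalar in (7). The limit at the preceding scale is constant on $S$, so

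$$\rho_k\|z\|_S\to0. \tag{10}$$

*Step 1: linearization.* We have $b_i^S=T(x_i)$, where

$$T(\zeta)=\zeta+\lambda\sum_{l\notin S}r_lg_\tau(\zeta-x_l).$$

We claim that $e_{k-1}\nabla T(\zeta)\to H$ uniformly for $\zeta\in\operatorname{conv}\{x_i:i\in S\}$. For a root this follows from the convergence of $x$.

Otherwise $e_{k-1}\to0$ and $\tau/e_{k-1}\to0$. For $l\in A\setminus S$, the vector $(\zeta-x_l)/e_{k-1}$ tends to $p^A_{il}\ne0$, where $i\in S$. For $l\notin A$, its norm tends to infinity by the induction hypothesis. The claim now follows from (6) and the identity $g_\tau(y)=g_{\tau/e}(y/e)$ for $e>0$.

Consequently, uniformly in centered $v$,

$$\langle b^S,v\rangle=\rho_k\big(\langle Hz,v\rangle+o(1)\|z\|_S\|v\|_S\big). \tag{11}$$

*Step 2: $z$ is bounded.* Take $v=z$ in (9). Lemma 3.2(b) gives $E_S(z)=O(\sigma_k)$, so (8) and (11) yield

$$F_S(z)+\rho_k\Big[\langle Hz,z\rangle+o(1)\|z\|_S^2-N_S(z)\Big]+\sigma_k\Big[N_S(z)-O(1)\Big]=0. \tag{12}$$

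Suppose that $\|z\|_S\to\infty$ and $z/\|z\|_S\to\hat z$. Divide (12) by $\|z\|_S$ and use (10) to obtain $F_S(\hat z)=0$. Then $\langle H\hat z,\hat z\rangle=h>0$, so both brackets in (12) tend to $+\infty$. This is impossible, because $F_S\ge0$, $\rho_k>0$ and $\sigma_k\ge0$.

We may therefore assume $z\to p$. By (12), $p\in K_S$.

*Step 3: $p$ separates the children.* For fixed $v\in K_S$, (9) and (11) give

$$\rho_k\big[\langle Hp,v\rangle-N_S(v)+o(1)\big]+\sigma_kN_S(v)=E_S(v)\ge0. \tag{13}$$

Along a subsequence, either $\rho_k=O(\sigma_k)$ or $\sigma_k=o(\rho_k)$.

In the first case $\mu>0$, and (13) gives $E_S(\nu^S)=O(\sigma_k)$. Each cross pair contributes at least $r_ir_j\|\nu^S_{ij}\|(\lambda-\|\delta_{ij}\|)$ to this sum. By (5), $t_{ij}\ge ce_k$ for some $c>0$. Since $\|x_{ij}\|\ge t_{ij}-\tau$ and $\tau=o(e_k)$, we get $p_{ij}\ne0$.

In the second case, divide (13) and (12) by $\rho_k$. With Lemma 4.1(c), this gives

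$$\langle hp-\nu^S,v\rangle\ge0\quad(v\in K_S),\qquad\langle hp-\nu^S,p\rangle\le0 .$$

Taking $v=\nu^S$ shows that $\|hp-\nu^S\|_S^2\le0$. Hence $p=\nu^S/h\in K_S^\circ$. ∎

### 5.2 Proof of Theorem 5.1

Suppose that $k(i,j)=k<\infty$ and the estimate fails in every neighborhood. Then $\|x_{ij}\|/e_k$ tends to $0$ or $\infty$ along an admissible sequence tending to $(\lambda^*,0)$. This contradicts Lemma 5.2.

For a leaf $S$ and $w=x-\bar x_S$, equation (9) and Lemma 3.2(b) give

$$cN_S(w)\le F_S(w)\le|\Delta|N_S(w)+G/2 .$$

Hence $N_S(w)=O(\mu)$ once $|\Delta|\le c/2$.

The estimates for the dual slacks follow from (5) and $\tau=o(e_k)$. ∎

### 5.3 Points near the central path

Exact centering is not needed for these rates.

**Corollary 5.3.** *Fix $c,C>0$ and let $\mu>0$. The estimates of Theorem 5.1 hold for every feasible primal-dual pair $(x',t',\delta',\dots)$ whose gap is at most $C\mu$ and which satisfies $t'_{ij}(\lambda-\|\delta'_{ij}\|)\ge c\mu$ for all pairs. The neighborhood and the constants now also depend on $c$ and $C$.*

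*Proof.* The gap of a feasible pair is a sum of nonnegative terms, among them $r_ir_j(\lambda t_{ij}+x_{ij}^T\delta_{ij})$. Exchange dual parts between the given pair and the $\mu$-centered pair. The sum of the two gaps is unchanged, so both new gaps are $O(\mu)$. Thus

$$t'_{ij}(\lambda-\|\delta_{ij}\|)=O(\mu),\qquad t_{ij}(\lambda-\|\delta'_{ij}\|)=O(\mu).$$

With (5) and the hypothesis, this gives $t'_{ij}\asymp t_{ij}$ and $\lambda-\|\delta'_{ij}\|\asymp\mu/t_{ij}$. Finally,

$$0\le\lambda(t'_{ij}-\|x'_{ij}\|)\le\lambda t'_{ij}+(x'_{ij})^T\delta'_{ij}=O(\mu),$$

which transfers the estimates from $t'_{ij}$ to $\|x'_{ij}\|$. ∎

## 6 Properties of the clusterpath

For $\mu=0$, the limiting shapes are explicit. Define them for critical nodes, from the roots down, by

$$\hat p^S=\nu^S/h_S(\hat p^A), \tag{14}$$

where $A$ is the parent of $S$. For a root, $\hat p^A$ means $x^*(\lambda^*)$.

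**Theorem 6.1.** *On each side of $\lambda^*$, the clusterpath agrees near $\lambda^*$ with a function that is real analytic at $\lambda^*$. If $i,j$ is a cross pair of a node $S$ of level $k$, then*

$$x_i^*(\lambda^*-\Delta)-x_j^*(\lambda^*-\Delta)=\Delta^k\hat p^S_{ij}+O(\Delta^{k+1})\qquad(\Delta\downarrow0),$$

*and $\hat p^S_{ij}\ne0$.*

*Proof.* Let $V_0$ be the space of configurations on $[n]$ that are constant on each root. For $\lambda$ at or slightly above $\lambda^*$, the optimizer lies in $V_0$. The restriction $f_\lambda|_{V_0}$ is analytic near $x^*(\lambda^*)$ and has positive definite Hessian. The analytic implicit function theorem settles this side.

For small $\Delta>0$, Theorem 5.1 places the optimizer in the space $V$ of configurations constant on leaves. Extending configurations by zero, we have $V=V_0\oplus\bigoplus_SV_S$, with the sum over critical nodes. Write $k(S)$ for the level of $S$, and seek

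$$x=w^0+\sum_S\Delta^{k(S)}w^S,$$

with $w^0\in V_0$ near $x^*(\lambda^*)$ and $w^S\in V_S$ near $\hat p^S$. Put $w^B=0$ for leaves $B$. For a root, the parent variables $w^A$ and $p^A$ below mean $w^0$.

If $i,j$ lie in different leaves, then $x_{ij}/\Delta^{k(i,j)}$ is a polynomial in $(\Delta,w)$ that is nonzero at $\Delta=0$. Its unit vector $g_{ij}$ is therefore analytic. For $\Delta>0$, stationarity of $f_\lambda|_V$ consists of an analytic equation in the directions $V_0$, together with

$$\langle b^S,v\rangle-L_S(v)+\lambda\sum\nolimits_Sr_ir_jg_{ij}^Tv_{ij}=0\qquad(v\in V_S) \tag{15}$$

for each critical $S$. Only cross pairs contribute to the last sum.

We expand (15) in $\Delta$ with $w$ fixed. The part of $b_i^S$ that does not depend on $i\in S$ is annihilated by the centered $v$. The rest gives

$$\langle b^S,v\rangle=\Delta\langle H_S(w^A)w^S,v\rangle+O(\Delta^2).$$

For $i,j$ in distinct children $B,B'$,

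$$g_{ij}=g_0(w^S_{ij})+\Delta J(w^S_{ij})(w_i^B-w_j^{B'})+O(\Delta^2).$$

The term of order $\Delta$ cancels in the weighted sum over $B\times B'$, because $w^B$ and $w^{B'}$ are centered. With derivatives taken within $V_S$, equation (15) becomes

$$F_S'(w^S)[v]+\Delta\big(\langle H_S(w^A)w^S,v\rangle-N_S'(w^S)[v]\big)+O(\Delta^2)=0.$$

Now substitute $w^S=p^S+\Delta y^S$, where $p^S\in\operatorname{span}K_S$ and $y^S$ lies in the orthogonal complement of this span in $V_S$. For $p^S$ near $\hat p^S$ we have $p^S\in K_S^\circ$, so $F_S'(p^S)=0$. The equation is therefore divisible by $\Delta$. The quotient is analytic, and at $\Delta=0$ it reads

$$F_S''(p^S)[y^S,v]+\langle H_S(p^A)p^S,v\rangle-N_S'(p^S)[v]=0. \tag{16}$$

Here $F_S''(p)[v,v]$ is the sum of $\lambda^*r_ir_jv_{ij}^TJ(p_{ij})v_{ij}$ over cross pairs. By Lemma 4.1(a), its kernel is exactly $\operatorname{span}K_S$. For $v$ in this kernel, (16) says that

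$$h_S(p^A)\,p^S=\nu^S.$$

For $v$ in the orthogonal complement, (16) is a nonsingular linear equation for $y^S$. At $\Delta=0$, the $V_0$ equation is stationarity of $f_{\lambda^*}|_{V_0}$ at $w^0$.

The system at $\Delta=0$ thus has a solution with $w^0=x^*(\lambda^*)$ and $p^S=\hat p^S$. Order the unknowns as $w^0$, then the $p^S$ from the roots down, then the $y^S$. The Jacobian is block triangular. Its diagonal blocks are the Hessian on $V_0$, the maps $h_SI$, and the forms $F_S''$ on the orthogonal complements. All are positive definite.

The implicit function theorem gives an analytic solution near $\Delta=0$. For small $\Delta>0$, the resulting $x$ is a stationary point of the strictly convex function $f_\lambda|_V$, so it equals $x^*(\lambda)$. The expansion follows from the form of $x$. ∎

## 7 Sharp guarantees for the test

Define

$$m(\lambda)=\begin{cases}(\lambda^*-\lambda)^{2D},&\lambda\le\lambda^*,\\(\lambda-\lambda^*)^4,&\lambda\ge\lambda^*.\end{cases}$$

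**Theorem 7.1.** *There are constants $c,C>0$ and a neighborhood of $(\lambda^*,0)$ in which the test of Section 3.3 succeeds whenever $0<\mu\le c\,m(\lambda)$ and fails whenever $\mu>C\,m(\lambda)$. This holds however the indices are chosen in its first step.*

In particular, at a fusion value the test fails for all sufficiently small $\mu>0$.

### 7.1 Proof of Theorem 7.1

For success, it suffices to consider sequences tending to $(\lambda^*,0)$ with $\mu=o(m(\lambda))$. For failure, we show that success implies $\mu=O(m(\lambda))$.

*Success for $\Delta>0$.* By (8), $e_k\ge\Delta^k$. Distinct leaves are therefore at least a constant times $\Delta^D$ apart, and $\sqrt G=o(\Delta^D)$. Each leaf has diameter $O(\mu)=o(G^{3/4})$. Hence the candidates are the leaves, and the separation condition holds.

Within a leaf $S$, the slacks $\lambda-\|\delta_{ij}\|$ are bounded away from zero. Lemma 3.2(c) gives $\|b^S_{ij}\|=O(\mu/\Delta^D)\to0$. The subgradient condition follows.

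*Failure for $\Delta>0$.* Take a critical node $S$ of level $D$. Its children are leaves, so they are true clusters. If the test succeeds, the union $U$ of two of them satisfies the separation condition. With $w=x-\bar x_S$, Lemma 3.2(b) and (9) give

$$2G<\|x-\bar x_U\|_U^2\le\|w\|_S^2\le\Delta N_S(w)+G/2 .$$

Thus $\mu=O(\Delta e_D)$, that is, $\sigma_D=O(\Delta)$. By (8), $\sigma_k=O(\Delta)$ and $\rho_k=O(\Delta)$ for all $1\le k\le D$. Hence $e_D=O(\Delta^D)$, and $2G<\|w\|_S^2=O(\Delta^{2D})$.

*Success for $\Delta<0$.* By (8), $\sigma_k\ge|\Delta|$ for $k\ge1$. Each root therefore has diameter $O(\mu/|\Delta|)=o(G^{3/4})$, while distinct roots stay a positive distance apart. The candidates are the roots, and the separation condition holds.

Within a root $S$, the slacks are at least a constant times $|\Delta|$, whereas $\|b^S_{ij}\|=O(\mu/|\Delta|)=o(|\Delta|)$. The subgradient condition follows.

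*Failure for $\Delta\le0$.* If the test succeeds, a critical root is a candidate, so its diameter is at most $2G^{3/4}$. Therefore $\mu/\sigma_1=e_1=O(\mu^{3/4})$. Since $\sigma_1\le|\Delta|+\sqrt\mu$, we obtain $\mu^{1/4}=O(|\Delta|+\sqrt\mu)$. For small $\mu$ this means $\mu=O(\Delta^4)$. ∎

### 7.2 Complexity

The constants in Theorem 7.1 depend on the data. The next bound does not, and it gives a worst-case answer on the central path to the complexity question raised in [8, Section 9]. The hypothesis $\lambda\le1$ can be arranged by rescaling the data before the test is run.

**Theorem 7.2.** *Take unit weights, $n\ge3$ and $0<\eta<\lambda\le1$. If $[\lambda-\eta,\lambda+\eta]$ contains no fusion value, then the test succeeds at every centered solution with*

$$0<G\le\tfrac15(\eta/3)^{2n-2}.$$

*The exponent $2n-2$ cannot be lowered, even if the constant may depend on the data.*

*Proof.* Put $\kappa=(\eta/3)^{n-1}$. We first show that $\|x_{ij}\|\ge\kappa$ when $i,j$ lie in different clusters.

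Let $S_2=\{i,j\}$, and obtain $S_{\ell+1}$ from $S_\ell$ by adding an index that attains $\operatorname{sep}S_\ell$. By Theorem 3.1, no $S_\ell$ is $(\lambda+\eta)$-cohesive. So one of the vectors in Lemma 3.2(d) has norm greater than $\lambda+\eta$. When $\operatorname{sep}S_\ell>0$, Lemma 3.2(c) then gives

$$\ell\eta<\operatorname{diam}S_\ell\,\Big(1+\frac{n-\ell}{\operatorname{sep}S_\ell}\Big). \tag{17}$$

Let $\theta_\ell=\min(\eta,\operatorname{diam}S_\ell)$. By (17), $\theta_n=\eta$. We claim that

$$\theta_{\ell+1}\le\frac{n-1}{(\ell-1)\eta}\,\theta_\ell\qquad(2\le\ell<n).$$

This is immediate if $\theta_\ell=\eta$ or $\operatorname{sep}S_\ell=0$. Otherwise (17) gives $\operatorname{sep}S_\ell\le(n-\ell)\theta_\ell/((\ell-1)\eta)$, and we use $\theta_{\ell+1}\le\theta_\ell+\operatorname{sep}S_\ell$. Since $(n-1)^{n-2}/(n-2)!\le3^{n-1}$, multiplying these inequalities gives $\theta_2\ge\kappa$.

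Next, a cluster $S$ with $|S|\ge2$ is $(\lambda-\eta)$-cohesive. By Lemma 3.2(a) and (b),

$$\eta N_S(x)\le\mu|S|(|S|-1)/4.$$

The triangle inequality gives $N_S(x)\ge(|S|-1)\operatorname{diam}S$. Since $G=\mu n(n+1)/2\le\kappa^2/5\le\eta^4$, we obtain

$$\operatorname{diam}S\le\frac{n\mu}{4\eta}\le\frac G\eta\le G^{3/4}<\kappa .$$

The candidates are therefore the clusters. The separation condition holds because $\kappa^2/2>2G$.

Within $S$, (5) gives $t_{ij}\le n\mu/\eta$ and hence $\lambda-\|\delta_{ij}\|\ge\eta/(2n)$. Lemma 3.2(c) and $\kappa\le3^{1-n}\eta^2$ give

$$\frac{\|b^S_{ij}\|}{|S|}\le\frac{n^2\mu}{8\eta\kappa}\le\frac{\kappa}{20\eta}\le\frac\eta{2n}.$$

So the subgradient condition holds.

Sharpness follows from Theorem 7.1 and the example of depth $n-1$ in the next section. ∎

## 8 Examples

**Theorem 8.1.** *Let $\mathcal T$ be a rooted tree with leaves $1,\dots,n$, where $n\ge2$ and every internal node has at least two children. For any positive weights, there are points in $\mathbb R^2$ whose only fusion value is $1$ and whose fusion forest is $\mathcal T$. For unit weights, their coordinates are integers of absolute value at most $n-1$.*

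*Proof.* Identify each node with its set of leaves, and order its children. Give nodes of odd level the axis $(1,0)$ and nodes of even level the axis $(0,1)$. Let $u_{ij}$ be the axis of the lowest common ancestor of $i$ and $j$, with sign $+$ if $i$ lies in the later child and sign $-$ otherwise. Put

$$a_i=\sum_{j\ne i}r_ju_{ij}.$$

For a node $S$ and $l\notin S$, the vector $u_{il}$ is the same for all $i\in S$. Hence $a_i-\bar a_S=\sum_{j\in S\setminus\{i\}}r_ju_{ij}$. At $\lambda^*=1$ this gives

$$F_S(v)=\sum\nolimits_Sr_ir_j\big(\|v_{ij}\|-u_{ij}^Tv_{ij}\big)\ge0.$$

For an internal node $S$, placing the children at distinct points of its axis, in their order, gives $F_S(v)=0$.

Conversely, let $F_S(v)=0$. Differences between children are parallel to the axis of $S$. Comparing two indices in one child with an index in another shows that all differences in $S$ are parallel to this axis. The same argument in a nonsingleton child makes its differences parallel to the other axis, so they vanish.

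The children of $S$ in the fusion forest are thus its children in $\mathcal T$. There is one root and the leaves are singletons, so there is no other fusion value. ∎

**The deepest fusion.** Take unit weights, and let the node $[\ell]$ have children $[\ell-1]$ and $\{\ell\}$ for $2\le\ell\le n$. Then $D=n-1$.

Let $\chi_\ell$ be the distance between the two values of $\hat p^{[\ell]}$. By Appendix A, the two values of $\nu^{[\ell]}$ are $\ell$ apart. We have $h_{[n]}=1$, and $h_{[\ell-1]}=1/\chi_\ell$ because consecutive axes are perpendicular. So (14) gives $\chi_n=n$ and $\chi_{\ell-1}=(\ell-1)\chi_\ell$. Therefore

$$\|x_1^*(\lambda)-x_2^*(\lambda)\|=n!\,(1-\lambda)^{n-1}+O\big((1-\lambda)^n\big)\qquad(\lambda\uparrow1).$$

For $n=3$ this is the example of the introduction, up to an isometry.

## 9 Discussion

The dendrogram records a fusion as a single event, but the event has internal levels. The same integers govern the collision of the exact centroids, the convergence of the central path and the accuracy needed by the test.

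The levels also explain the effect of the radius in the ball rule. Suppose that $G^{3/4}$ is replaced by $G^\alpha$ at $\lambda=\lambda^*$. For $0<\alpha<1/2$, Theorem 5.1 shows that the rule eventually returns the true clusters. For $1-2^{-k}<\alpha<1-2^{-k-1}$ with $1\le k<D$, it eventually joins exactly the pairs of order greater than $k$. That partition lies strictly between the leaves and the roots, so it is the clustering for no value of $\lambda$.

The lower bound in Theorem 7.1 concerns the ball rule at centered solutions, and other certificates may need less accuracy. Depth greater than one also requires nested sets to become cohesive at exactly the same parameter. It remains open to find a version of (2) that is uniform in the data as well, and so covers fusions that are only nearly simultaneous.

## A Proof of Lemma 4.1

*Parts (a) and (b).* For each cross pair, the equation $v_{ij}=0$ defines a proper subspace of $\operatorname{span}K_S$. The cone has interior in its span, so some $p\in K_S$ avoids all these subspaces. Put $u_{ij}=p_{ij}/\|p_{ij}\|$ for cross pairs.

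Since $p$ minimizes $F_S$, its directional derivative in every direction $v$ is nonnegative:

$$\lambda^*\sum_{\text{cross}}r_ir_ju_{ij}^Tv_{ij}+\lambda^*\sum_{B\text{ child}}N_B(v)-L_S(v)\ge0. \tag{18}$$

On $V_S$ the left side is linear, so it vanishes. Hence, for $v\in V_S$,

$$F_S(v)=\lambda^*\sum_{\text{cross}}r_ir_j\big(\|v_{ij}\|-u_{ij}^Tv_{ij}\big).$$

This gives the description of $K_S$. If $v\in V_S$ has $v_{ij}\in\mathbb Ru_{ij}$ for all cross pairs, then $p+\epsilon v\in K_S$ for small $\epsilon$. This gives the description of the span.

Now let $v$ be centered on a child $B$ and zero elsewhere. The cross sum in (18) vanishes, because $u_{ij}$ depends only on the two children. Also $L_S(v)=L_B(v)$. So (18) says that $F_B(v)\ge0$, which is (b).

*Part (c).* Suppose first that the values of $p$ are not collinear. We use the familiar fact that a noncollinear configuration is determined, up to translation and scale, by its pairwise directions.

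In detail, for $v\in K_S$ write $v_B-v_{B'}=c_{BB'}(p_B-p_{B'})$ for children $B\ne B'$. The three coefficients of a noncollinear triple agree. If $B,B',B''$ are collinear, choose a child $B'''$ off their line, and obtain $c_{BB'}=c_{BB'''}=c_{BB''}$. Thus all coefficients agree, and $K_S=\mathbb R_+p$. Both assertions follow, with $\nu^S=N_S(p)\,p/\|p\|_S^2$.

Suppose instead that the values of $p$ lie on a line with unit direction $u$. Number the children $B_1,B_2,\dots$ along it. By (a), $K_S$ consists of the centered configurations with value $\theta_\ell u$ on $B_\ell$, where $\theta_1\le\theta_2\le\cdots$. Let $\nu^S$ have the value

$$\Big(\sum_{\ell'<\ell}r(B_{\ell'})-\sum_{\ell'>\ell}r(B_{\ell'})\Big)u$$

on $B_\ell$. This configuration is centered and strictly increasing, so it lies in $K_S^\circ$. For $v\in K_S$,

$$N_S(v)=\sum_{\ell'<\ell}r(B_{\ell'})r(B_\ell)(\theta_\ell-\theta_{\ell'})=\langle\nu^S,v\rangle .$$

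The second assertion holds with $h=u^THu$.

*Part (d).* Extend $v$ by zero. By hypothesis, for small $\epsilon>0$ and all $i\in B$ and $l\in S\setminus B$,

$$\|p_{il}+\epsilon v_i\|=\|p_{il}\|+\epsilon u_{il}^Tv_i.$$

The last terms cancel in the weighted sum over $i\in B$. Therefore $F_S(p+\epsilon v)=\epsilon F_B(v)=0$. So $p+\epsilon v$ lies in $K_S$ and is constant on $B$. Since $p$ is constant on $B$ and $v$ is centered, $v=0$. ∎
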